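# Short proofs of three theorems on measured hockey stick $f$-divergences in von Neumann algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give short proofs of the three main results of Hiai, Mosonyi and Tomamichel on the measured hockey stick $f$-divergences of normal positive functionals on a von Neumann algebra. The first represents these divergences by Neyman–Pearson error probabilities, for convex or concave $f$. The second characterizes the reversibility of $2$-positive trace-preserving maps. The third identifies the regularized hockey stick Rényi divergence with the Petz-type one for $0<\alpha<1$ and with the sandwiched one for $\alpha>1$. We use no approximation by finite or finite-dimensional algebras. As in the original paper, we take as known the basic theory of Haagerup's $L^p$-spaces, Petz's sufficiency theorem, and standard properties of the relative entropy and the Rényi divergences. The injectivity hypothesis of the second result and the side conditions of the third are not needed.

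## I. Introduction

A classical $f$-divergence is a mixture of hockey stick divergences, which express the optimal error of a binary hypothesis test. Frenkel [10] discovered that the relative entropy of two matrices is a mixture of the same kind. Jenčová [18] deduced that hockey stick divergences detect the reversibility of a channel. Hirche and Tomamichel [15] turned the mixture into a definition of quantum $f$-divergences and computed the regularizations of the resulting Rényi divergences. Liu, Hirche and Cheng [22] then expressed these $f$-divergences through the errors of the Neyman–Pearson tests.

Recently, Hiai, Mosonyi and Tomamichel [14] carried these three results over to von Neumann algebras, by the following routes.

- The Neyman–Pearson representation [14, Theorem V.11] rests on a semicontinuity property of support projections. This is proved with the continuity of the absolute value on the predual and the measure topology on a crossed product. The atomic and continuous parts of two measures are then compared separately.
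- The reversibility theorem [14, Theorem V.21] is proved for injective algebras, by lifting Frenkel's formula from matrices through martingale convergence. Injectivity can be removed by quoting [6] or [21], where the formula is derived from operator integral identities and Haagerup's reduction theorem.
- The regularization theorem [14, Theorem VI.2 and Proposition VI.13] uses Haagerup's reduction twice. It also uses martingale convergence, the regularization of the measured Rényi divergence [9], Ogata's inequality [23], and Nussbaum–Szkoła distributions in finite algebras.

Here we prove all three theorems for arbitrary von Neumann algebras without these steps. The representation needs only convexity and the compactness of the set of tests (Section III). Next, Sylvester's law of inertia shows that the hockey stick divergences of a pair are read off from the distribution function of a single operator in the continuous core (Section IV). This gives the reversibility theorem (Section V) and one-shot bounds for $\alpha>1$ (Section VI B). For $\alpha<1$, a one-line algebraic identity determines the hockey stick Rényi quantity up to a factor of $2$ (Section VI A). The regularization theorem follows from these bounds, including the case not covered in [14, Remark VI.3]. The results that we use without proof are stated in Section II, and none of them comes from [14].

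Finally, the closest earlier arguments are those of Yoeli and Gour [27] and Girardi [11], who prove Frenkel's formula for matrices by Sylvester's law. Section IV is a version of their counting identity that needs no trace on the algebra. Other sources of ideas are named in the remarks.

## II. Preliminaries

### A. Hockey stick divergences

Throughout, $\mathcal M$ is an arbitrary von Neumann algebra, and $\varrho,\sigma$ belong to the cone $\mathcal M_{*,\ge0}$ of normal positive functionals. We write $\omega^0$ for the support projection of a positive functional or operator $\omega$. For self-adjoint $\psi\in\mathcal M_*$ with Jordan decomposition $\psi_+-\psi_-$, we put $\{\psi>0\}:=(\psi_+)^0$ and $\{\psi\le0\}:=\mathbf 1-(\psi_+)^0$.

A *test* is a $T\in\mathcal M$ with $0\le T\le\mathbf 1$. The tests form a $\sigma$-weakly compact set. If $\omega\in\mathcal M_{*,\ge0}$ vanishes on a test $T$, then $T^{1/2}\omega^0=0$, so that
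$$\omega(T)=0\implies T\le\mathbf 1-\omega^0.\tag{1}$$

The *measured hockey stick divergences* are
$$E_t^\pm=E_t^\pm(\varrho\|\sigma):=(\varrho-t\sigma)_\pm(\mathbf 1)=\max_{T\text{ test}}\ \pm(\varrho-t\sigma)(T),\qquad t\in\mathbb R.\tag{2}$$
By (2), they are convex in $t$ and do not increase under positive trace-preserving maps, i.e., preduals of normal unital positive maps. Moreover, $E_t^+$ decreases in $t$, and for $t\ge0$ also in $\sigma$. Clearly,
$$E_t^+-E_t^-=(\varrho-t\sigma)(\mathbf 1),\qquad E_t^++E_t^-=\|\varrho-t\sigma\|.\tag{3}$$

Let $f:(0,\infty)\to\mathbb R$ be convex or concave, and let $df'$ be the Lebesgue–Stieltjes measure of its right derivative. The *measured hockey stick $f$-divergence*, denoted by $D_f^{\mathrm{meas,hs}}$ in [14], is
$$D_f^{\mathrm{hs}}(\varrho\|\sigma):=f(1)\sigma(\mathbf 1)+f'(1^+)(\varrho-\sigma)(\mathbf 1)+\int_{(0,1]}E_t^-\,df'(t)+\int_{(1,\infty)}E_t^+\,df'(t).\tag{4}$$
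We set $f(0):=f(0^+)$, $f'(\infty):=\lim_{x\to\infty}f'(x^+)$ and $0\cdot\infty:=0$. The classical $f$-divergence of finite measures $P\ll Q$ is $D_f(P\|Q)=\int f(dP/dQ)\,dQ$.

### B. Haagerup's $L^p$-spaces

The facts in this subsection can be found in [26, Chapters I–II], [12] and [8]. The *continuous core* $\mathcal R\supseteq\mathcal M$ is the crossed product of $\mathcal M$ by a modular group. It carries a faithful normal semifinite trace $\tau$ and a dual action $(\vartheta_s)_{s\in\mathbb R}$ whose fixed point algebra is $\mathcal M$. The $\tau$-measurable operators form a $*$-algebra $\widetilde{\mathcal R}$. For self-adjoint $h\in\widetilde{\mathcal R}$, we write $\{h>t\}$ for its spectral projection on $(t,\infty)$.

There is a linear embedding $\psi\mapsto h_\psi$ of $\mathcal M_*$ into $\widetilde{\mathcal R}$, with $\vartheta_s(h_\psi)=e^{-s}h_\psi$, which preserves order, supports and Jordan decompositions. For $\omega\in\mathcal M_{*,\ge0}$, $t>0$ and positive $y\in\mathcal R$,
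$$\tau\{h_\omega>t\}=\frac{\omega(\mathbf 1)}t,\tag{5}$$
$$\tau\big(h_\omega^{1/2}yh_\omega^{1/2}\big)=\omega\Big(\int_{\mathbb R}\vartheta_s(y)\,ds\Big).\tag{6}$$
Formula (6) is the definition of $h_\omega$. We only use it when the integral is bounded, in which case the integral lies in $\mathcal M$. For a bounded Borel function $g\ge0$ with $g(0)=0$, the functional calculus gives
$$\int_{\mathbb R}\vartheta_s(g(h_\omega))\,ds=\int_{\mathbb R}g(e^{-s}h_\omega)\,ds=\omega^0\int_0^\infty g(x)\,\frac{dx}x.\tag{7}$$

By polar decomposition, $y^*y$ and $yy^*$ have the same *distribution function* $t\mapsto\tau\{\,\cdot>t\}$, $t\ge0$, for every $y\in\widetilde{\mathcal R}$. For positive $a,b\in\widetilde{\mathcal R}$, the pairing $\tau(a\cdot b):=\tau(a^{1/2}ba^{1/2})$ is symmetric, and it is additive and normal in each variable. Writing $a=\int_0^\infty\{a>u\}\,du$, and likewise for $b$, gives the Hardy–Littlewood inequality
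$$\tau(a\cdot b)\le\int_0^\infty\!\!\int_0^\infty\min\big(\tau\{a>u\},\,\tau\{b>t\}\big)\,du\,dt.\tag{8}$$

### C. Relative entropy and Rényi divergences

Let $D$ be Araki's relative entropy [2]. If $\psi\le C\varphi$ for some constant $C$, then $D(\psi\|\varphi)$ is finite and can be computed in $\varphi^0\mathcal M\varphi^0$. We use two classical theorems.

**(D1)** [24, Theorem 5.7] If $\psi,\varphi\in\mathcal M_{*,\ge0}$ are faithful and $D(\psi\|\varphi)<\infty$, then
$$D(\psi\|\varphi)=\lim_{v\to0}\frac1{iv}\,\psi\big(h_\psi^{iv}h_\varphi^{-iv}-\mathbf 1\big).$$
Here $h_\psi^{iv}h_\varphi^{-iv}\in\mathcal M$ is the Connes cocycle.

A $2$-positive trace-preserving map $\Phi:\mathcal M_*\to\mathcal N_*$ is *reversible* for $\psi,\varphi$ if some $2$-positive trace-preserving $\Psi:\mathcal N_*\to\mathcal M_*$ satisfies $\Psi\Phi\psi=\psi$ and $\Psi\Phi\varphi=\varphi$.

**(D2)** (Petz [25]; see [13, Theorem 6.19].) If $D(\psi\|\varphi)<\infty$, then $\Phi$ is reversible for $\psi,\varphi$ if and only if $D(\Phi\psi\|\Phi\varphi)=D(\psi\|\varphi)$.

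Let $\xi$ be the vector representing $\sigma$ in the standard form. The relative modular operator $\Delta=\Delta_{\varrho,\sigma}$ is defined in [2] as follows: the vectors $x\xi+\eta$ with $x\in\mathcal M$ and $\eta\perp\mathcal M\xi$ form a core of $\Delta^{1/2}$, and
$$\|\Delta^{1/2}(x\xi+\eta)\|^2=\varrho(x\sigma^0x^*).\tag{9}$$
Let $\mu$ be the spectral measure of $\Delta$ at $\xi$. We consider three Rényi quantities.

- The *hockey stick* quantity is $Q_\alpha^{\mathrm{hs}}:=D_f^{\mathrm{hs}}$ with $f(x)=x^\alpha$.
- For $0<\alpha<1$, the *Petz-type* quantity is $Q_\alpha^{\mathrm P}(\varrho\|\sigma):=\int\lambda^\alpha\,d\mu(\lambda)$.
- For $\alpha>1$, the *sandwiched* quantity [17] is $\widetilde Q_\alpha(\varrho\|\sigma):=\omega(\mathbf 1)$ if
$$h_\varrho=h_\sigma^{\gamma/2}h_\omega^{1/\alpha}h_\sigma^{\gamma/2},\qquad\gamma:=1-1/\alpha,\tag{10}$$
for some (necessarily unique) $\omega\in\mathcal M_{*,\ge0}$ with $\omega^0\le\sigma^0$. Otherwise it is $+\infty$.

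The divergences $D_\alpha^{\mathrm{hs}}$, $D_\alpha^{\mathrm P}$ and $\widetilde D_\alpha$ are $\frac1{\alpha-1}\log$ of these quantities, with values in $[-\infty,\infty]$. The following properties are standard; see [19] for the first, and [17, Section 3] or [13, Chapter 3] for the others.

**(R1)** $Q_\alpha^{\mathrm P}$ and $\widetilde Q_\alpha$ are multiplicative under tensor products.

**(R2)** $\widetilde Q_\alpha(\varrho\|\sigma)$ is lower semicontinuous in $\sigma$ with respect to the norm.

**(R3)** If $\varrho\le C\sigma$, then $\alpha\mapsto\widetilde Q_\alpha(\varrho\|\sigma)$ is finite and continuous on $(1,\infty)$.

## III. Representation by Neyman–Pearson error probabilities

For $t\in\mathbb R$, put
$$R_t:=\{\varrho-t\sigma\le0\},\qquad F(t):=\varrho(R_t),\qquad G(t):=\sigma(R_t),\qquad r:=\varrho(\mathbf 1-\sigma^0).$$
For $t<0$, the projection $R_t$ is orthogonal to $\varrho^0$ and $\sigma^0$, so that $F(t)=G(t)=0$.

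**Lemma III.1.** *The functions $F$ and $G$ are increasing and right continuous, with*
$$dF(x)=x\,dG(x),\qquad G(\infty)=\sigma(\mathbf 1),\qquad F(\infty)=\varrho(\mathbf 1)-r.$$
*For $t\ge0$,*
$$E_t^-=\int_{[0,\infty)}(x-t)_-\,dG(x),\qquad E_t^+=r+\int_{[0,\infty)}(x-t)_+\,dG(x).\tag{11}$$

**Proof.** By (2), $E_s^-\ge sG(t)-F(t)$ for all $s$, with equality at $s=t$. Thus $G(t)$ is a subgradient of the convex function $s\mapsto E_s^-$ at $t$. Hence $G$ is increasing and $E_t^-=\int_0^tG(s)\,ds$.

Let $t_j\searrow t$, let $T$ be a $\sigma$-weak cluster point of $(R_{t_j})$, and put $\psi:=\varrho-t\sigma$. Passing to the limit in $(t_j\sigma-\varrho)(R_{t_j})=E_{t_j}^-$ gives $\psi_-(T)-\psi_+(T)=\psi_-(\mathbf 1)$. This forces $\psi_+(T)=0$, so $T\le R_t$ by (1). Therefore $G(t^+)=\sigma(T)\le G(t)$, and $G$ is right continuous. Tonelli's theorem now gives the first formula in (11), and hence
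$$F(t)=tG(t)-E_t^-=\int_{[0,t]}x\,dG(x),\qquad t\ge0.$$

Put $P_t:=\mathbf 1-R_t$. The test $\mathbf 1-\sigma^0$ in (2) shows that
$$\varrho(P_t)-t\sigma(P_t)=E_t^+\ge r.$$
Thus $\varrho(P_t)\ge r$ for $t>0$, and $\sigma(P_t)\to0$ as $t\to\infty$. A cluster point $T$ of $(P_n)_{n\in\mathbb N}$ therefore has $\sigma(T)=0$, and (1) gives $\lim_{t\to\infty}\varrho(P_t)=\varrho(T)\le r$. This yields the values of $G(\infty)$ and $F(\infty)$. The second formula in (11) now follows from the first and (3). $\square$

**Theorem III.2.** *For every convex or concave $f:(0,\infty)\to\mathbb R$ and all $\varrho,\sigma\in\mathcal M_{*,\ge0}$,*
$$D_f^{\mathrm{hs}}(\varrho\|\sigma)=D_f(dF\|dG)+f'(\infty)\,\varrho(\mathbf 1-\sigma^0),\qquad D_f(dF\|dG)=\int_{[0,\infty)}f\,dG.$$
*In particular, $D_f^{\mathrm{hs}}(\varrho\|\sigma)=D_f(dF\|dG)$ whenever $\varrho^0\le\sigma^0$, or $f'(\infty)=0$, or $D_f(dF\|dG)=\pm\infty$.*

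**Proof.** The second equality holds because $dF/dG(x)=x$. For the first, we may assume that $f$ is convex. Taylor's formula reads
$$f(x)=f(1)+f'(1^+)(x-1)+\int_{(0,1]}(x-t)_-\,df'(t)+\int_{(1,\infty)}(x-t)_+\,df'(t),$$
and it extends to $x=0$ by monotone convergence. Integrate it against $dG$ and add
$$rf'(\infty)=rf'(1^+)+\int_{(1,\infty)}r\,df'(t).$$
By Tonelli's theorem and Lemma III.1, the result is (4). Every term lies in $(-\infty,\infty]$, which justifies the additions and gives the last assertion. $\square$

We denote the optimal weighted error by
$$K_t:=\min_{T\text{ test}}\big[\varrho(T)+t\sigma(\mathbf 1-T)\big]=t\sigma(\mathbf 1)-E_t^-=\int_{[0,\infty)}\min(x,t)\,dG(x),\qquad t>0.$$

**Corollary III.3.** *We have*
$$Q_\alpha^{\mathrm{hs}}(\varrho\|\sigma)=\alpha(1-\alpha)\int_0^\infty t^{\alpha-2}K_t\,dt,\qquad0<\alpha<1,\tag{12}$$
$$Q_\alpha^{\mathrm{hs}}(\varrho\|\sigma)=\alpha(\alpha-1)\int_0^\infty t^{\alpha-2}E_t^+\,dt,\qquad\alpha>1.\tag{13}$$

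**Proof.** With $\min(x,t)$ in place of $K_t$, and $(x-t)_+$ in place of $E_t^+$, the right-hand sides equal $x^\alpha$. Integrate against $dG$ and apply Theorem III.2. If $r>0$, both sides of (13) are infinite. $\square$

**Remark III.4.** Theorem III.2 is [14, Theorem V.11], and its matrix case is in [22]. The cluster point argument is the usual way of differentiating a maximum, which goes back to Danskin [7].

## IV. Hockey stick divergences as a distribution function

We start with Sylvester's law of inertia for measurable operators.

**Lemma IV.1.** *Let $h,c\in\widetilde{\mathcal R}$, with $h$ self-adjoint. Then $\tau\{c^*hc>0\}\le\tau\{h>0\}$, with equality if $c$ is invertible in $\widetilde{\mathcal R}$.*

**Proof.** Put $k:=c^*hc$ and $y:=h_+^{1/2}c$, so that $k\le y^*y$. Let $p:=\{k>0\}$, $q:=\{y^*y>0\}$ and $e:=p\wedge(\mathbf 1-q)$. Then
$$ek_+e=eke\le ey^*ye=0,$$
so $e=pe=0$. By Kaplansky's formula, $p$ is equivalent to a subprojection of $q$. Hence
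$$\tau(p)\le\tau(q)=\tau\{yy^*>0\}\le\tau\{h>0\}.$$
If $c$ is invertible, apply this also to $k$ and $c^{-1}$. $\square$

**Proposition IV.2.** *The operator $X_{\varrho,\sigma}:=(\mathbf 1+h_\sigma)^{-1/2}h_\varrho(\mathbf 1+h_\sigma)^{-1/2}$ satisfies*
$$\tau\{X_{\varrho,\sigma}>t\}=\frac{E_t^+(\varrho\|\sigma)}t,\qquad t>0.\tag{14}$$

**Proof.** The operator $c:=(\mathbf 1+h_\sigma)^{1/2}$ is invertible in $\widetilde{\mathcal R}$, and $c(X_{\varrho,\sigma}-t)c=h_{\varrho-t\sigma}-t$. By Lemma IV.1, the left-hand side of (14) equals
$$\tau\{h_{\varrho-t\sigma}>t\}=\tau\{h_{(\varrho-t\sigma)_+}>t\}.$$
Now apply (5). $\square$

**Remark IV.3.** For a matrix algebra, $\mathcal R$ consists of matrix functions of $u>0$, with $\tau=\int_0^\infty\operatorname{Tr}(\cdot)\,du$ and $h_\varrho=\varrho/u$. Then (14) becomes the Birman–Schwinger type identity of [27, Proposition 3] and [11, Lemmas 1–2]. In general, their integral over the shift $u$ is absorbed into $\tau$.

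## V. Reversibility via hockey stick $f$-divergences

We need Frenkel's formula only in the following special case.

**Lemma V.1.** *If $\varphi,\psi\in\mathcal M_{*,\ge0}$ and $\varphi\le\psi\le2\varphi$, then*
$$D(\psi\|\varphi)=(\psi-\varphi)(\mathbf 1)+\int_1^2E_t^+(\psi\|\varphi)\,\frac{dt}t.$$

**Proof.** Passing to $\varphi^0\mathcal M\varphi^0$, we may assume that $A:=h_\varphi$ and $B:=h_\psi$ are injective. Put
$$k:=(\mathbf 1+A)^{-1}-(\mathbf 1+B)^{-1},\qquad Z:=B^{1/2}kB^{1/2}.$$
We show that both sides equal $\tau(Z)$.

*The left-hand side.* Since $A\le B\le2A$, we have $0\le k\le(\mathbf 1+A)^{-1}-(\mathbf 1+2A)^{-1}$. By (7), $H:=\int_{\mathbb R}\vartheta_s(k)\,ds$ satisfies $0\le H\le\log2$, and by (6), $\tau(Z)=\psi(H)$. The truncated integrals are
$$H_n:=\int_{-n}^n\vartheta_s(k)\,ds=\ell_n(B)-\ell_n(A),\qquad\ell_n(x):=\log\frac{x+e^{-n}}{1+e^{-n}x}.$$
Each $\ell_n$ is bounded, so differentiation in $v$ shows that
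$$e^{iv\ell_n(B)}e^{-iv\ell_n(A)}-\mathbf 1=i\int_0^ve^{iu\ell_n(B)}H_ne^{-iu\ell_n(A)}\,du.$$
As $n\to\infty$, we have $H_n\nearrow H$ and $\ell_n\to\log$ pointwise on $(0,\infty)$. All factors thus converge strongly and boundedly, and
$$B^{iv}A^{-iv}-\mathbf 1=i\int_0^vB^{iu}HA^{-iu}\,du.$$
Hence $(B^{iv}A^{-iv}-\mathbf 1)/(iv)\to H$ $\sigma$-weakly as $v\to0$. By (D1), $D(\psi\|\varphi)=\psi(H)=\tau(Z)$.

*The right-hand side.* Write $Z=Y-Y_0$, where
$$Y:=B^{1/2}(\mathbf 1+A)^{-1}B^{1/2},\qquad Y_0:=B(\mathbf 1+B)^{-1}=X_{\psi,\psi}.$$
Then $0\le Y_0\le Y\le2$, and $Y$ has the same distribution function as $X_{\psi,\varphi}$. Let $0<\varepsilon<1$. By (14), the projections $p:=\{Y>\varepsilon\}$ and $q:=\{Y_0>\varepsilon\}$ have finite trace, and
$$\begin{aligned}\delta_\varepsilon&:=\tau\big((Y-\varepsilon)_+\big)-\tau\big((Y_0-\varepsilon)_+\big)=\int_\varepsilon^2\big[E_t^+(\psi\|\varphi)-E_t^+(\psi\|\psi)\big]\frac{dt}t\\&\phantom{:}=(1-\varepsilon)(\psi-\varphi)(\mathbf 1)+\int_1^2E_t^+(\psi\|\varphi)\,\frac{dt}t.\end{aligned}$$
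In the last step we used that $\psi-t\varphi\ge0$ for $t\le1$. Among the projections $e$ of finite trace, $p$ maximizes $\tau(e(Y-\varepsilon))$ and $q$ maximizes $\tau(e(Y_0-\varepsilon))$. Therefore
$$\tau(qZ)\le\delta_\varepsilon\le\tau(pZ)\le\tau(Z).$$
Since $Y_0$ is injective, $q\nearrow\mathbf 1$ as $\varepsilon\searrow0$. Hence $\delta_\varepsilon\to\tau(Z)$. $\square$

**Theorem V.2.** *Let $\mathcal M,\mathcal N$ be arbitrary von Neumann algebras, and let $\Phi:\mathcal M_*\to\mathcal N_*$ be $2$-positive and trace-preserving. For $\varrho,\sigma\in\mathcal M_{*,\ge0}$ and $\omega:=(\varrho+\sigma)/2$, the following are equivalent:*

- *(i) $\Phi$ is reversible for $\varrho,\sigma$.*
- *(ii) $E_t^+(\Phi\varrho\|\Phi\sigma)=E_t^+(\varrho\|\sigma)$ for every $t>0$.*
- *(iii) $\|\Phi\varrho-t\Phi\sigma\|=\|\varrho-t\sigma\|$ for every $t>0$.*
- *(iv) $D_f^{\mathrm{hs}}(\Phi\varrho\|\Phi\sigma)=D_f^{\mathrm{hs}}(\varrho\|\sigma)$ for every convex $f$.*
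- *(v) $D_f^{\mathrm{hs}}(\Phi\varrho\|\Phi\sigma)=D_f^{\mathrm{hs}}(\varrho\|\sigma)<\infty$ for some convex $f$ with $\operatorname{supp}df'=(0,\infty)$.*
- *(vi) $D_f^{\mathrm{hs}}(\Phi\varrho\|\Phi\omega)=D_f^{\mathrm{hs}}(\varrho\|\omega)$ for some convex $f$ with $f(0^+)<\infty$ and $\operatorname{supp}df'=(0,\infty)$.*
- *(vii) $D(\Phi\varrho\|\Phi\omega)=D(\varrho\|\omega)$.*

**Proof.** Reversibility depends only on the linear span of the pair. Since $\varrho\le2\omega$, the equivalence (i)$\Leftrightarrow$(vii) is (D2).

By (3), the loss
$$m(t):=E_t^\pm(\varrho\|\sigma)-E_t^\pm(\Phi\varrho\|\Phi\sigma)$$
is the same for both signs. It is continuous and non-negative, and (ii) says that $m=0$. This gives (ii)$\Leftrightarrow$(iii) and (ii)$\Rightarrow$(iv). Monotonicity under the reverse map gives (i)$\Rightarrow$(ii). For (iv)$\Rightarrow$(v), take $f(x)=1/(1+x)$, whose divergence is finite by Theorem III.2. If (v) holds, then $\int m\,df'=0$ by (4), so $m=0$ and (ii) holds.

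Assume (ii), and put $\psi:=2\varrho+\sigma$ and $\varphi:=\varrho+\sigma$. Then $\varphi\le\psi\le2\varphi$, and
$$\psi-t\varphi=(2-t)\Big(\varrho-\frac{t-1}{2-t}\,\sigma\Big),\qquad1<t<2.$$
Thus $\Phi$ preserves $E_t^+(\psi\|\varphi)$ for these $t$. Lemma V.1, applied in $\mathcal M$ and in $\mathcal N$, gives $D(\Phi\psi\|\Phi\varphi)=D(\psi\|\varphi)$, and (D2) yields (i). So (i)–(v) are equivalent for every pair.

Finally, for the pair $(\varrho,\omega)$ we have $r=0$, and $dG$ is supported in $[0,2]$. By Theorem III.2, $D_f^{\mathrm{hs}}(\varrho\|\omega)$ is finite for every convex $f$ with $f(0^+)<\infty$. Hence (vi) follows from (iv) for this pair and implies (v) for this pair. It is therefore equivalent to (i). $\square$

**Remark V.3.** For injective algebras, Theorem V.2 is [14, Theorem V.21], and [14, Remark V.22] notes that the general case follows from [6]. Lemma V.1 is a special case of the formula proved in [6, 21]. Subtracting the pair $(\psi,\psi)$ is also the device of [11], and $H$ is Araki's relative Hamiltonian [1].

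## VI. Regularized hockey stick Rényi divergences

### A. One-shot bounds for $\alpha\in(0,1)$

**Lemma VI.1.** *For every $x\in\mathcal M$ there is a test $T$ with*
$$T\le2xx^*,\qquad\mathbf 1-T\le2(\mathbf 1-x)^*(\mathbf 1-x).$$

**Proof.** Put $y:=2x-\mathbf 1$, $u:=(\mathbf 1+y^*y)^{-1}$ and $v:=(\mathbf 1+yy^*)^{-1}$. Since $yu=vy$ and $uy^*=y^*v$,
$$(\mathbf 1+y)u(\mathbf 1+y^*)+(\mathbf 1-y^*)v(\mathbf 1-y)=u(\mathbf 1+y^*y)+v(\mathbf 1+yy^*)=2\cdot\mathbf 1.$$
Thus $T:=2xux^*$ satisfies $\mathbf 1-T=2(\mathbf 1-x)^*v(\mathbf 1-x)$. The claim follows from $0\le u,v\le\mathbf 1$. $\square$

**Proposition VI.2.** *For $0<\alpha<1$ and $\kappa_\alpha:=\pi\alpha(1-\alpha)/\sin(\pi\alpha)$,*
$$\kappa_\alpha Q_\alpha^{\mathrm P}(\varrho\|\sigma)\le Q_\alpha^{\mathrm{hs}}(\varrho\|\sigma)\le2\kappa_\alpha Q_\alpha^{\mathrm P}(\varrho\|\sigma).$$

**Proof.** For $t>0$, let
$$L_t:=\inf_{x\in\mathcal M}\big[\varrho(xx^*)+t\sigma\big((\mathbf 1-x)^*(\mathbf 1-x)\big)\big].$$
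Taking $x$ to be a test, for which $x^2\le x$ and $(\mathbf 1-x)^2\le\mathbf 1-x$, shows that $L_t\le K_t$. Together with Lemma VI.1, this gives
$$L_t\le K_t\le2L_t.\tag{15}$$
Replacing $x$ by $x\sigma^0$ leaves $x\xi$ unchanged and does not increase $\varrho(xx^*)$. Adding $\eta\perp\mathcal M\xi$ to $x\xi$ only increases the distance from $\xi$. So (9) and the spectral theorem give
$$L_t=\inf_{\zeta\in\operatorname{dom}\Delta^{1/2}}\big[\|\Delta^{1/2}\zeta\|^2+t\|\xi-\zeta\|^2\big]=\int\frac{t\lambda}{t+\lambda}\,d\mu(\lambda),$$
the minimizer being $\zeta=t(t+\Delta)^{-1}\xi$. Now insert (15) into (12), and use
$$\int_0^\infty t^{\alpha-2}\frac{t\lambda}{t+\lambda}\,dt=\frac{\pi\lambda^\alpha}{\sin(\pi\alpha)}.\qquad\square$$

**Remark VI.3.** The formula for $L_t$ is the one behind Kosaki's variational expression [20], and the lower bound in (15) is due to Jakšić, Ogata, Pillet and Seiringer [16]. For trace-class operators, the harmonic-mean upper bound is due to Cheng and Liu [5, Section 4]. The identity in Lemma VI.1 comes from von Neumann's formula for the projection onto the graph of $y$.

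### B. One-shot bounds for $\alpha\in(1,\infty)$

Both bounds come from one computation. Put $X:=X_{\varrho,\sigma}$ and $b_\alpha:=\pi/\sin(\pi/\alpha)$, and note that $b_\alpha\ge\alpha$. Suppose that $\widetilde Q_\alpha(\varrho\|\sigma)<\infty$, take $\omega$ and $\gamma$ from (10), and set
$$a:=h_\omega^{1/\alpha},\qquad c:=h_\sigma^{\gamma/2}(\mathbf 1+h_\sigma)^{-1/2}.$$
Then $0\le c\le\mathbf 1$. By (10), (6) and (7),
$$X=cac,\qquad\tau(a^\alpha\cdot c^2)=\omega(\sigma^0)\int_0^\infty\frac{x^{\gamma-1}}{1+x}\,dx=b_\alpha\widetilde Q_\alpha(\varrho\|\sigma).\tag{16}$$

**Proposition VI.4.** *For $\alpha>1$,*
$$Q_\alpha^{\mathrm{hs}}(\varrho\|\sigma)\le(\alpha-1)\,b_\alpha\,\widetilde Q_\alpha(\varrho\|\sigma).$$

**Proof.** We may assume that the right-hand side is finite. By (13) and (14), $Q_\alpha^{\mathrm{hs}}(\varrho\|\sigma)=(\alpha-1)\tau(X^\alpha)$. For $t>0$, we have
$$X-t\le c(a-t)c\le c(a-t)_+c.$$
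Compressing by $\{X>t\}$ and taking the trace gives $\tau((X-t)_+)\le\tau((a-t)_+\cdot c^2)$. Integration against $\alpha(\alpha-1)t^{\alpha-2}\,dt$ yields $\tau(X^\alpha)\le\tau(a^\alpha\cdot c^2)$, and (16) completes the proof. $\square$

**Proposition VI.5.** *Let $1<\beta<\alpha$, and assume that $\varrho(\mathbf 1)=1$ and $\widetilde Q_\beta(\varrho\|\sigma)<\infty$. Then*
$$\widetilde D_\beta(\varrho\|\sigma)\le D_\alpha^{\mathrm{hs}}(\varrho\|\sigma)+C_{\alpha,\beta},\qquad C_{\alpha,\beta}:=\frac\beta{\beta-1}\log\Big(\frac\beta{\beta-1}+\frac\beta{\alpha-\beta}\Big).$$

**Proof.** Take $\omega,\gamma,a,c$ as above, but for the order $\beta$, and write $Q:=\widetilde Q_\beta(\varrho\|\sigma)>0$. The operator $X':=a^{1/2}c^2a^{1/2}$ has the same distribution function as $X=cac$, namely $E_t^+/t$. By (5), the operator $a^{\beta-1}=h_\omega^\gamma$ has distribution function $Qu^{-1/\gamma}$. Hence (16) and (8) give
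$$b_\beta Q=\tau(a^{\beta-1}\cdot X')\le\int_0^\infty\!\!\int_0^\infty\min\Big(Qu^{-1/\gamma},\frac{E_t^+}t\Big)\,du\,dt=\beta Q^\gamma\int_0^\infty\Big(\frac{E_t^+}t\Big)^{1/\beta}dt.$$
Since $b_\beta\ge\beta$, we obtain
$$Q^{1/\beta}\le\int_0^\infty\Big(\frac{E_t^+}t\Big)^{1/\beta}dt.\tag{17}$$

We may assume that $Q_\alpha^{\mathrm{hs}}(\varrho\|\sigma)$ is finite. It is positive by (13), so it equals $t_0^{\alpha-1}$ for some $t_0\in(0,\infty)$. Since $E_t^+$ decreases in $t$, (13) gives $E_t^+\le(t_0/t)^{\alpha-1}$. We use this in (17) for $t\ge t_0$, and $E_t^+\le1$ for $t\le t_0$, to get
$$Q^{1/\beta}\le\Big(\frac\beta{\beta-1}+\frac\beta{\alpha-\beta}\Big)\,t_0^{1-1/\beta}.$$
As $\log t_0=D_\alpha^{\mathrm{hs}}(\varrho\|\sigma)$, taking logarithms proves the claim. $\square$

**Remark VI.6.** For matrices, the trace formula for $Q_\alpha^{\mathrm{hs}}$ and the sharper bound $Q_\alpha^{\mathrm{hs}}\le\widetilde Q_\alpha$ are [22, Theorem 4.4 and Proposition 4.5]. A constant factor is harmless here, so Jensen's trace inequality [4], reproved above, is enough. Inequality (17) is modelled on the inclusion of the real interpolation space $(\cdot,\cdot)_{\theta,1}$ in the complex one [3, Section 4.7].

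### C. Regularization

**Theorem VI.7.** *For every von Neumann algebra $\mathcal M$ and all $\varrho,\sigma\in\mathcal M_{*,\ge0}$,*
$$\lim_{n\to\infty}\frac1nD_\alpha^{\mathrm{hs}}(\varrho^{\otimes n}\|\sigma^{\otimes n})=\begin{cases}D_\alpha^{\mathrm P}(\varrho\|\sigma),&0<\alpha<1,\\[2pt]\widetilde D_\alpha(\varrho\|\sigma),&1<\alpha<\infty.\end{cases}$$

**Proof.** The constants in the one-shot bounds do not depend on the algebra. The case $\alpha<1$ therefore follows from Proposition VI.2 and (R1).

Let $\alpha>1$. By Proposition VI.4 and (R1), the upper limit is at most $\widetilde D_\alpha(\varrho\|\sigma)$. This also settles the case $\varrho=0$. Both $Q_\alpha^{\mathrm{hs}}$ and $\widetilde Q_\alpha$ are homogeneous of degree $\alpha$ in $\varrho$, so we may now assume that $\varrho(\mathbf 1)=1$.

For $\varepsilon>0$, put $\sigma_\varepsilon:=\sigma+\varepsilon\varrho$. Then $\varrho\le\varepsilon^{-1}\sigma_\varepsilon$ and $\sigma^{\otimes n}\le\sigma_\varepsilon^{\otimes n}$. For $1<\beta<\alpha$, (13), (R3), Proposition VI.5 and (R1) give
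$$D_\alpha^{\mathrm{hs}}(\varrho^{\otimes n}\|\sigma^{\otimes n})\ge D_\alpha^{\mathrm{hs}}(\varrho^{\otimes n}\|\sigma_\varepsilon^{\otimes n})\ge n\widetilde D_\beta(\varrho\|\sigma_\varepsilon)-C_{\alpha,\beta}.$$
So the lower limit is at least $\widetilde D_\beta(\varrho\|\sigma_\varepsilon)$. Let $\beta\nearrow\alpha$ using (R3), and then $\varepsilon\searrow0$ using (R2). $\square$

**Remark VI.8.** The matrix case is [15, Theorem 3.2]. For $\alpha<1$, [14, Proposition VI.13] assumes that $\varrho(\mathbf 1)\le\sigma(\mathbf 1)$. For $\alpha>1$, [14, Theorem VI.2] assumes that $\widetilde D_\alpha(\varrho\|\sigma)=\infty$ or that $\widetilde D_{\alpha'}(\varrho\|\sigma)<\infty$ for some $\alpha'>\alpha$. Neither assumption is used above.

## References

[1] H. Araki. Relative Hamiltonian for faithful normal states of a von Neumann algebra. *Publ. Res. Inst. Math. Sci.*, 9:165–209, 1973.

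[2] H. Araki. Relative entropy for states of von Neumann algebras II. *Publ. Res. Inst. Math. Sci.*, 13:173–192, 1977.

[3] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

[4] L. G. Brown and H. Kosaki. Jensen's inequality in semi-finite von Neumann algebras. *J. Operator Theory*, 23:3–19, 1990.

[5] H.-C. Cheng and P.-C. Liu. Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246, 2026.

[6] R. Correa da Silva, M. B. Fröb, G. Lechner, and L. Sangaletti. Integral representations of $f$-divergences for general von Neumann algebras. arXiv:2607.05195, 2026.

[7] J. M. Danskin. The theory of max-min, with applications. *SIAM J. Appl. Math.*, 14:641–664, 1966.

[8] T. Fack and H. Kosaki. Generalized $s$-numbers of $\tau$-measurable operators. *Pacific J. Math.*, 123:269–300, 1986.

[9] O. Fawzi, L. Gao, and M. Rahaman. Asymptotic equipartition theorems in von Neumann algebras. *Ann. Henri Poincaré*, 27:95–141, 2026.

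[10] P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum*, 7:1102, 2023.

[11] F. Girardi. Frenkel's formula without complex analysis. arXiv:2612.11682, 2026.

[12] F. Hiai. *Lectures on Selected Topics in von Neumann Algebras*. EMS Press, 2021.

[13] F. Hiai. *Quantum $f$-Divergences in von Neumann Algebras: Reversibility of Quantum Operations*. Springer, 2021.

[14] F. Hiai, M. Mosonyi, and M. Tomamichel. Hockey stick $f$-divergences. arXiv:2607.08760, 2026.

[15] C. Hirche and M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. *Commun. Math. Phys.*, 405:208, 2024.

[16] V. Jakšić, Y. Ogata, C.-A. Pillet, and R. Seiringer. Quantum hypothesis testing and non-equilibrium statistical mechanics. *Rev. Math. Phys.*, 24:1230002, 2012.

[17] A. Jenčová. Rényi relative entropies and noncommutative $L_p$-spaces. *Ann. Henri Poincaré*, 19:2513–2542, 2018.

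[18] A. Jenčová. Recoverability of quantum channels via hypothesis testing. *Lett. Math. Phys.*, 114:31, 2024.

[19] S. Kato and Y. Ueda. A remark on non-commutative $L^p$-spaces. *Studia Math.*, 275, 2024.

[20] H. Kosaki. Relative entropy of states: a variational expression. *J. Operator Theory*, 16:335–348, 1986.

[21] G. Koßmann, R. Schwonnek, P.-C. Liu, and H.-C. Cheng. Device-independent quantum key distribution in the commuting operator framework. arXiv:2607.03579, 2026.

[22] P.-C. Liu, C. Hirche, and H.-C. Cheng. Layer cake representations for quantum divergences. arXiv:2507.07065, 2025.

[23] Y. Ogata. A generalization of Powers–Størmer inequality. *Lett. Math. Phys.*, 97:339–346, 2011.

[24] M. Ohya and D. Petz. *Quantum Entropy and Its Use*. Springer, 1993.

[25] D. Petz. Sufficiency of channels over von Neumann algebras. *Quart. J. Math. Oxford Ser. (2)*, 39:97–108, 1988.

[26] M. Terp. $L^p$ spaces associated with von Neumann algebras. Notes, Copenhagen University, 1981.

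[27] G. Yoeli and G. Gour. A half-page proof of Frenkel's integral formula. arXiv:2612.06196, 2026.
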